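\documentclass[11pt]{article}
\usepackage{a4wide,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Bd}{B_\delta^\sigma}
\newcommand{\uto}{\stackrel{u}{\to}}
\newcommand{\argmin}{\operatorname{argmin}}

\begin{document}

\title{\Large A Short Pathwise Proof of the Functional Limit Theorem for Sequential Cross-Validation Under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

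{\small\noindent\textbf{Abstract:}
When a kernel predictor is used to monitor the mean of a time series, its bandwidth can be updated by sequential cross-validation. \citet{Steland2012} stated a functional central limit theorem for the cross-validation criterion. His argument combines the Kurtz--Protter theorem, a diagonal argument and eighth-moment estimates for mixing sequences. We give a short proof that uses none of these. Up to normalization, the predictor is a multiple of the partial sum process plus a remainder whose total variation is controlled by one variance calculation. Integration by parts does the rest. The proof also corrects the statement: the sum of squared predictions, which was treated as negligible, contributes to the limit. The corrected theorem holds for all stationary ergodic martingale differences with finite variance and, with an explicit deterministic shift, for serially correlated errors. Consequences for bandwidth grids and random time horizons are recorded.
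}

\section{INTRODUCTION}

We consider a kernel smoother that predicts each observation of a time series from its past, and ask for the limit law of the accumulated squared prediction error as a function of time. \citet{Steland2010} proposed this quantity as a criterion for choosing the bandwidth of a change detector and proved laws of large numbers for it. Its distribution theory is the subject of \citet{Steland2012}, whose main result, Theorem 4.3, is a functional central limit theorem under local alternatives. All our references to that paper are to its arXiv version.

The part of the criterion that depends on the bandwidth consists of a cross term $L_T$ and a sum of squares $Q_T$. Steland writes each as an iterated stochastic integral. For each he applies the convergence theorem of \citet{KP1996} twice, uses a diagonal argument, and proves tightness by moment inequalities for mixing sequences. Other functional limit theorems for quadratic and multilinear forms in dependent variables are due to \citet{Jakubowski1990} and \citet{Yoshihara1990}.

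The present article shows that no limit theorem for stochastic integrals or quadratic forms is needed. If $X_T$ is the partial sum process and $K$ the kernel, then the numerator of the predictor equals $K(0)X_T+R_T$, where the expected total variation of $R_T$ stays bounded. In the cross term, the contribution of $X_T$ telescopes, and that of $R_T$ is a Stieltjes integral. Both inherit uniform convergence from $X_T$. Hence there are no finite-dimensional distributions to identify and no tightness to prove, and no maximal inequality is used.

The ingredients have precedents. The telescoping identity, and the shift it produces under serial correlation, are familiar from the unit root theory of \citet{Phillips1987}. Splitting a Brownian moving average into a multiple of the driving motion and an absolutely continuous process underlies the semimartingale criterion of \citet{Knight1992}; see also \citet{Basse2008}. The convergence of the smoother itself is known; see \citet[Section 2]{Steland2010} and the references there. Closest in method are \citet{KV2005}, who treat kernel-weighted quadratic forms by summing by parts twice, for twice differentiable kernels and certain piecewise smooth ones such as Bartlett's. Here $K$ is only Lipschitz. Our observation is that the splitting, applied before passing to the limit, lets a variance bound take the place of the second derivative.

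The theorem has to be corrected before it can be proved. In \citet{Steland2012} a factor $T$ is lost in the calculation of $Q_T$, and as a result $Q_T$ is dropped from the limit. In fact $L_T$ and $Q_T$ have the same order, and the printed limit is false; see Remark~\ref{rem:correction}. We obtain the correct limit with the same normalization and mode of convergence, for the same kernels and alternatives, and under weaker assumptions on the errors.

The model is
\begin{equation}\label{model}
  Y_i=Y_{Ti}=\delta(i/T)/\sqrt T+\epsilon_i,\qquad 1\le i\le T,
\end{equation}
where the time horizon $T$ tends to infinity. The known in-control mean has been subtracted, as is implicit in \citet[Lemma 3.1]{Steland2012}. The function $\delta$ is bounded and Riemann integrable on $[0,1]$, which includes the piecewise Lipschitz alternatives of that paper.

Section~\ref{sec:cv} defines the criterion. Section~\ref{sec:prelim} contains the assumptions and an elementary estimate for Stieltjes integrals. The limit theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:random} deals with random time horizons.

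\section{THE SEQUENTIAL CROSS-VALIDATION CRITERION}
\label{sec:cv}

Fix $0<\gamma<s_0<1$ and a bounded Lipschitz kernel $K:[0,\infty)\to(0,\infty)$. The bandwidth $h=h_T>0$ is non-random and satisfies $T/h\to\xi\in(0,\infty)$. We take $T$ so large that $1\le\fl{T\gamma}<\fl{Ts_0}$. The prediction of $Y_i$ is
\[
  \wh m_{h,-i}=\sum_{j=\fl{T\gamma}}^{i-1}K\Bigl(\frac{i-j}{h}\Bigr)Y_j\Bigg/\sum_{j=\fl{T\gamma}}^{i-1}K\Bigl(\frac{i-j}{h}\Bigr),
  \qquad \fl{Ts_0}\le i\le T.
\]
At time $s\in[s_0,1]$, cross-validation minimizes $T^{-1}\sum_{i=\fl{Ts_0}}^{\fl{Ts}}(Y_i-\wh m_{h,-i})^2$ over $h$. Removing the terms $Y_i^2$, which do not involve $h$, leaves
\[
  C_{T,s}(h)=L_T(s)+Q_T(s),
\]
where
\[
  L_T(s)=-\frac2T\sum_{i=\fl{Ts_0}}^{\fl{Ts}}Y_i\,\wh m_{h,-i},\qquad
  Q_T(s)=\frac1T\sum_{i=\fl{Ts_0}}^{\fl{Ts}}\wh m_{h,-i}^2 .
\]
We abbreviate $k_T(t)=K(tT/h)$ and $k(t)=K(\xi t)$. These functions have a common Lipschitz constant $\ell$, and $k_T\to k$ uniformly on $[0,1]$.

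\section{PRELIMINARIES AND CONVERGENCE OF STIELTJES INTEGRALS}
\label{sec:prelim}

We write $\Rightarrow$ for weak convergence in the Skorohod space $D[a,b]$, $\|f\|$ for the supremum norm and $V(f)$ for the total variation. For random functions, $f_T\uto f$ means that $\|f_T-f\|\to0$ in probability.

The errors enter through three properties only. Here $\sigma,\eta\ge0$ are constants and $B$ is a standard Brownian motion.
\begin{itemize}
\item[(A1)] $T^{-1/2}\sum_{i=1}^{\fl{Tu}}\epsilon_i\Rightarrow\sigma B(u)$ in $D[0,1]$.
\item[(A2)] $T^{-1}\sum_{i=1}^T\epsilon_i^2\to\eta^2$ in probability.
\item[(A3)] $\Gamma=\sup_T T^{-1}\sum_{i,j=1}^T|E(\epsilon_i\epsilon_j)|<\infty$.
\end{itemize}

\begin{remark}\label{rem:errors}
(i) A strictly stationary ergodic martingale difference sequence with finite variance satisfies (A1)--(A3) with $\sigma^2=\eta^2=\Gamma=E\epsilon_1^2$. Indeed, (A1) is the classical invariance principle for such sequences \citep[Theorem 23.1]{Billingsley1968}, (A2) is the ergodic theorem, and (A3) follows from orthogonality. Since $\alpha$-mixing implies ergodicity, this covers the errors of \citet[Theorem 4.3]{Steland2012}, which are strictly stationary martingale differences with eight moments and polynomial $\alpha$-mixing rates.

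(ii) Let $\{\epsilon_i\}$ be strictly stationary and centered, with $E\epsilon_1^4<\infty$ and $\sum_n\alpha(n)^{1/2}<\infty$. The inequality $|E(\epsilon_0\epsilon_n)|\le12\,(\alpha(n)E\epsilon_1^4)^{1/2}$ of \citet{Davydov1968} gives (A3), and the ergodic theorem gives (A2). If $\sigma^2=\sum_{n\in\mathbb Z}E(\epsilon_0\epsilon_n)$ is positive, then (A1) holds by \citet[Corollary 1]{Herrndorf1984}. No martingale property is needed in this case.
\end{remark}

For $f,g\in D[a,b]$ with $V(g)<\infty$, define the integral of $g$ against $f$ by parts:
\begin{equation}\label{parts}
  \int_a^s g\,df=g(s)f(s)-g(a)f(a)-\int_{(a,s]}f(u-)\,dg(u).
\end{equation}
If $V(f)<\infty$, this is the Lebesgue--Stieltjes integral of $g$ over $(a,s]$. If $f$ is a continuous semimartingale and $g$ is continuous and adapted, it is the It\^o integral, by the product rule. The next lemma is a form of the Helly--Bray theorem.

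\begin{lemma}\label{lem}
Let $f_T,f,g_T,g$ be random elements of $D[a,b]$. Suppose that $f$ is continuous, that $g_T$ and $g$ have finite variation, and that $V(g_T)=O_P(1)$. If $f_T\uto f$ and $g_T\uto g$, then $\int_a^\cdot g_T\,df_T\uto\int_a^\cdot g\,df$.
\end{lemma}

\begin{proof}
Let $\phi_n$ interpolate $f$ linearly on the partition of $[a,b]$ into $n$ equal parts. The difference of the two integrals is
\[
  \int_a^\cdot g_T\,d(f_T-\phi_n)+\int_a^\cdot g\,d(\phi_n-f)+\int_a^\cdot(g_T-g)\,d\phi_n .
\]
Let $M_T$ be the larger of $2\|g_T\|+V(g_T)$ and $2\|g\|+V(g)$. Estimating the first two terms by (\ref{parts}), we see that the supremum norm of the difference is at most
\begin{equation}\label{bound}
  M_T\bigl(\|f_T-f\|+2\|f-\phi_n\|\bigr)+\|g_T-g\|\,V(\phi_n).
\end{equation}
Here $M_T=O_P(1)$. Let $T\to\infty$ and then $n\to\infty$.
\end{proof}

\section{ASYMPTOTIC THEORY FOR THE CRITERION}
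\label{sec:main}

Let $\Bd(u)=\int_0^u\delta(t)\,dt+\sigma B(u)$, and put
\[
  N(u)=\int_\gamma^uK(\xi(u-v))\,dv,\qquad
  I(u)=\frac1{N(u)}\int_\gamma^uK(\xi(u-v))\,d\Bd(v),\qquad \gamma<u\le1.
\]
The limits are built from the following continuous processes on $[s_0,1]$, the first being an It\^o integral:
\[
  \cL_\xi(s)=-2\int_{s_0}^sI\,d\Bd,\qquad
  \cQ_\xi(s)=\int_{s_0}^sI(u)^2\,du,\qquad
  b_\xi(s)=K(0)(\sigma^2-\eta^2)\int_{s_0}^s\frac{du}{N(u)}.
\]
For $u\in[0,1]$ let
\[
  X_T(u)=T^{-1/2}\sum_{\fl{T\gamma}\le j\le Tu}Y_j,\qquad X(u)=\Bd(u\vee\gamma)-\Bd(\gamma).
\]
By Skorohod's representation theorem \citep[Theorem 6.7]{Billingsley1999}, we may choose versions for which the convergence in (A1) is almost sure. It is then uniform, because $B$ is continuous. Adding the Riemann sums of $\delta$ gives
\begin{equation}\label{coupling}
  \|X_T-X\|\to0\quad\text{a.s.}
\end{equation}
The law of $(\epsilon_1,\dots,\epsilon_T)$ is unchanged for every $T$. Hence (A2), (A3) and the law of $(L_T,Q_T)$ are unaffected. Theorems~\ref{thQ} and~\ref{thL} are stated for these versions.

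\subsection{The Sum of Squares $Q_T$}

\begin{theorem}\label{thQ}
Under (A1), $TQ_T\uto\cQ_\xi$ on $[s_0,1]$.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{predictor}
  \sqrt T\,\wh m_{h,-i}=\frac{Z_T(\frac iT-)}{N_T(\frac iT)},
\end{equation}
where
\[
  Z_T(u)=\int_0^uk_T(u-v)\,dX_T(v),\qquad
  N_T(u)=\frac1T\sum_{l=1}^{\fl{Tu}-\fl{T\gamma}}k_T(l/T).
\]
The Riemann sums $N_T$ converge to $N$ uniformly on $[s_0,1]$, where $N\ge N(s_0)>0$. The process
\[
  Z(u)=\int_0^uk(u-v)\,dX(v)=K(0)X(u)+\int_0^uk'(t)X(u-t)\,dt
\]
is continuous and adapted to the filtration of $B$, and $I=Z/N$. Apply the estimate (\ref{bound}) on $[0,1]$ with $f_T=X_T$, $f=X$, $g_T(v)=k_T((u-v)^+)$ and $g(v)=k((u-v)^+)$. For every $u$ we have $M_T\le2\|K\|+\ell$ and $\|g_T-g\|\le\sup_{[0,1]}|k_T-k|$. These bounds do not depend on $u$, so (\ref{coupling}) yields
\begin{equation}\label{Zconv}
  \|Z_T-Z\|\to0\quad\text{a.s.}
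\end{equation}
Thus $I_T(u)=\sqrt T\,\wh m_{h,-\fl{Tu}}$ converges to $I(u)$ uniformly on $[s_0,1]$. The assertion follows, since $TQ_T(s)$ differs from $\int_{s_0}^sI_T(u)^2\,du$ by at most $2\|I_T\|^2/T$.
\end{proof}

\subsection{The Cross Term $L_T$ and the Full Criterion}

\begin{theorem}\label{thL}
Under (A1)--(A3), $TL_T\uto\cL_\xi-b_\xi$ on $[s_0,1]$.
\end{theorem}

\begin{proof}
Subtracting $K(0)X_T$ from $Z_T$ removes its jumps. The remainder
\[
  R_T(u)=Z_T(u)-K(0)X_T(u)=T^{-1/2}\sum_{j=\fl{T\gamma}}^T\bigl[k_T\bigl((u-j/T)^+\bigr)-K(0)\bigr]Y_j
\]
has Lipschitz paths, and $R_T'(u)=T^{-1/2}\sum_{\fl{T\gamma}\le j<Tu}k_T'(u-j/T)Y_j$ for almost all $u$. Since $|k_T'|\le\ell$, the model (\ref{model}) and (A3) give
\begin{equation}\label{variation}
  E\,V(R_T)=\int_0^1E|R_T'(u)|\,du\le\ell\bigl(\sqrt\Gamma+\|\delta\|\bigr).
\end{equation}
By (\ref{coupling}) and (\ref{Zconv}), $R_T$ converges uniformly to $R=Z-K(0)X$, a.s. Hence $V(R)\le\liminf V(R_T)$, which is a.s.\ finite by Fatou's lemma.

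Now consider the cross term without its denominators,
\[
  U_T(s)=T^{-1/2}\sum_{\fl{T\gamma}\le i\le Ts}Z_T(\tfrac iT-)\,Y_i,\qquad s\in[0,1].
\]
Insert $Z_T=K(0)X_T+R_T$ and use $2\sum_{j<i}x_ix_j=(\sum x_i)^2-\sum x_i^2$. This gives the exact identity
\begin{equation}\label{identity}
  U_T(s)=\frac{K(0)}2\Bigl(X_T(s)^2-\frac1T\sum_{\fl{T\gamma}\le i\le Ts}Y_i^2\Bigr)+\int_0^sR_T\,dX_T .
\end{equation}
By (A2) and $|Y_i-\epsilon_i|\le\|\delta\|/\sqrt T$, the normalized sum of squares tends to $\eta^2(s-\gamma)^+$ in probability, and by monotonicity it does so uniformly in $s$. Lemma~\ref{lem} applies to the integral because of (\ref{variation}). Therefore $U_T\uto U$, where
\begin{align*}
  U(s)&=\frac{K(0)}2\bigl(X(s)^2-\eta^2(s-\gamma)^+\bigr)+\int_0^sR\,dX\\
      &=\int_0^sZ\,dX+\frac{K(0)}2(\sigma^2-\eta^2)(s-\gamma)^+ .
\end{align*}
The integral in the second line is an It\^o integral, and we have used $X(s)^2=2\int_0^sX\,dX+\sigma^2(s-\gamma)^+$.

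It remains to restore the denominators. Let $J_T$ be the jump of $U_T$ at $\fl{Ts_0}/T$. By (\ref{predictor}),
\[
  TL_T(s)=-\frac{2J_T}{N_T(s_0)}-2\int_{s_0}^s\frac{dU_T}{N_T}.
\]
As $U$ is continuous, $J_T\to0$ in probability. As $N_T$ is nondecreasing, the variation of $1/N_T$ on $[s_0,1]$ is at most $1/N_T(s_0)$, which is bounded. Lemma~\ref{lem} gives $TL_T\uto-2\int_{s_0}^\cdot dU/N=\cL_\xi-b_\xi$.
\end{proof}

Adding the two limits gives the main result.

\begin{theorem}\label{thC}
Under (A1)--(A3),
\[
  TC_{T,\cdot}(h)\Rightarrow\cC_\xi=\cL_\xi+\cQ_\xi-b_\xi\qquad\text{in }D[s_0,1].
\]
In particular, if $\{\epsilon_i\}$ is a strictly stationary ergodic martingale difference sequence with $E\epsilon_1^2<\infty$, then
\begin{equation}\label{main}
  TC_{T,s}(h)\Rightarrow-2\int_{s_0}^sI(u)\,d\Bd(u)+\int_{s_0}^sI(u)^2\,du .
\end{equation}
The same holds in $D[0,1]$ when all processes are set to zero on $[0,s_0)$, and the limits are continuous there.
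\end{theorem}

\begin{proof}
Theorems~\ref{thQ} and~\ref{thL} give $TC_{T,\cdot}(h)\uto\cC_\xi$ for the chosen versions, and hence weak convergence of the original processes. Extension by zero preserves uniform convergence, and $\cC_\xi(s_0)=0$. In the martingale case, Remark~\ref{rem:errors}(i) gives (A1)--(A3) and $b_\xi=0$.
\end{proof}

\begin{remark}\label{rem:correction}
The statements above differ from those of \citet{Steland2012} in three respects.
\begin{itemize}
\item[(i)] His Theorem 4.1 normalizes $Q_T$ by $T^2$, and accordingly his Theorem 4.3 omits $\cQ_\xi$. The factor $T$ is lost where the sum over $i$ is rewritten as an integral in $w=i/T$. For a direct check, take $K\equiv1$, $\delta=0$ on $[0,1]$ and i.i.d.\ standard normal errors. Then $\wh m_{h,-i}$ is a sample mean, and
\[
  E\,TQ_T(s)=\sum_{i=\fl{Ts_0}}^{\fl{Ts}}\frac1{i-\fl{T\gamma}}\to\log\frac{s-\gamma}{s_0-\gamma}=E\,\cQ_\xi(s).
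\]
Since $E\,\cL_\xi(s)=0$ in this example, the limit in (\ref{main}) does not have the law of $\cL_\xi(s)$ for any $s>s_0$.
\item[(ii)] In his formula for $\cL_\xi$ all integrals start at $0$. They have to start at $s_0$ and $\gamma$, as the sums do. In the example above, the printed integrand $B(u)/u$ is not even It\^o integrable: the ergodic theorem for the Ornstein--Uhlenbeck process gives $\int_0^1(B(u)/u)^2\,du=\int_0^\infty e^tB(e^{-t})^2\,dt=\infty$ a.s.
\item[(iii)] The wording of his Theorem 4.2 allows mixing errors that are not martingale differences. These are covered by Remark~\ref{rem:errors}(ii) and Theorem~\ref{thL}, but the shift $b_\xi$ must then be included. That serial correlation distorts cross-validation is well known in the non-sequential setting \citep{ChuMarron1991,Hart1991}.
\end{itemize}
\end{remark}

\subsection{The Cross-Validated Bandwidth}

Let $\Xi\subset(0,\infty)$ be a finite grid, and let $\xi_T^*(s)$ be the smallest minimizer of $C_{T,s}(T/\xi)$ over $\xi\in\Xi$.

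\begin{corollary}\label{cor}
Under (A1)--(A3),
\[
  \bigl(TC_{T,\cdot}(T/\xi)\bigr)_{\xi\in\Xi}\Rightarrow(\cC_\xi)_{\xi\in\Xi}\qquad\text{in }D([s_0,1];\R^{\Xi}).
\]
If $s_1,\dots,s_r\in(s_0,1]$ and each function $\xi\mapsto\cC_\xi(s_i)$ has a.s.\ a unique minimizer on $\Xi$, then $(\xi_T^*(s_i))_{i\le r}$ converges in distribution to $(\argmin_{\xi\in\Xi}\cC_\xi(s_i))_{i\le r}$.
\end{corollary}

\begin{proof}
The versions in (\ref{coupling}) do not depend on $\xi$, so all coordinates converge uniformly in probability on one space. The argmin is locally constant at any vector with a unique smallest coordinate.
\end{proof}

\citet[Corollary 4.1]{Steland2012} also asserts convergence of $\xi_T^*$ in $D[s_0,1]$. We do not claim this. It does not follow by continuous mapping, because the argmin is discontinuous at ties and all the $\cC_\xi$ are tied at $s_0$.

\section{AN ANSCOMBE-TYPE RESULT FOR RANDOM TIME HORIZONS}
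\label{sec:random}

Suppose that a procedure designed for the horizon $T=\lceil a\rceil$ is terminated at a random time $\tau_a$, or at $T$ if that comes first. Put $\Lambda_a=\min(\tau_a/T,1)$. Rescaling the period actually observed to the unit interval gives
\[
  \wt C_a(s)=TC_{T,\Lambda_as}(h_T),\qquad s\in[0,1],
\]
where the criterion is again zero before $s_0$. This is the process that the proof of \citet[Theorem 5.2]{Steland2012} treats, and his time-change argument carries over to the corrected limit. Condition (i) below is that of \citet{Anscombe1952}.

\begin{theorem}
Assume (A1)--(A3) and one of the following conditions, as $a\to\infty$.
\begin{itemize}
\item[(i)] $\tau_a/a\to\Lambda$ in probability, for a constant $\Lambda\in(0,1]$.
\item[(ii)] $\tau_a$ is independent of the errors, and $\tau_a/a$ converges in distribution to a random variable $\Lambda$ with values in $(0,1]$, taken independent of $B$.
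\end{itemize}
Then $\wt C_a(s)\Rightarrow\cC_\xi(\Lambda s)$ in $D[0,1]$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thC}, the pair $(TC_{T,\cdot}(h_T),\Lambda_a)$ converges weakly to $(\cC_\xi,\Lambda)$. In case (i) this is because $\Lambda$ is constant, and in case (ii) it follows from independence. The map $(f,\lambda)\mapsto f(\lambda\,\cdot)$ is continuous at every pair with continuous $f$, so the continuous mapping theorem applies.
\end{proof}

In case (i), $\tau_a$ may depend on the observations in any way. The bandwidth, the starting indices and the alternative are those of the design horizon $\lceil a\rceil$. Recomputing them with $T=\tau_a$ gives a different process, which is not in general a time change of the original one and is not considered here.

\begin{thebibliography}{99}

\bibitem[Anscombe(1952)]{Anscombe1952}
Anscombe, F.~J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

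\bibitem[Basse(2008)]{Basse2008}
Basse, A. (2008). Gaussian moving averages and semimartingales. \emph{Electron. J. Probab.} 13, 1140--1165.

\bibitem[Billingsley(1968)]{Billingsley1968}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley, New York.

\bibitem[Billingsley(1999)]{Billingsley1999}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley, New York.

\bibitem[Chu and Marron(1991)]{ChuMarron1991}
Chu, C.-K. and Marron, J.~S. (1991). Comparison of two bandwidth selectors with dependent errors. \emph{Ann. Statist.} 19, 1906--1918.

\bibitem[Davydov(1968)]{Davydov1968}
Davydov, Yu.~A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.

\bibitem[Hart(1991)]{Hart1991}
Hart, J.~D. (1991). Kernel regression estimation with time series errors. \emph{J. Roy. Statist. Soc. Ser. B} 53, 173--187.

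\bibitem[Herrndorf(1984)]{Herrndorf1984}
Herrndorf, N. (1984). A functional central limit theorem for weakly dependent sequences of random variables. \emph{Ann. Probab.} 12, 141--153.

\bibitem[Jakubowski(1990)]{Jakubowski1990}
Jakubowski, A. (1990). A non-central functional limit theorem for quadratic forms in martingale difference sequences. \emph{Publ. Inst. Rech. Math. Rennes} 1989--1990, no.~1, 69--73.

\bibitem[Kiefer and Vogelsang(2005)]{KV2005}
Kiefer, N.~M. and Vogelsang, T.~J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21, 1130--1164.

\bibitem[Knight(1992)]{Knight1992}
Knight, F.~B. (1992). \emph{Foundations of the Prediction Process}. Oxford University Press.

\bibitem[Kurtz and Protter(1996)]{KP1996}
Kurtz, T.~G. and Protter, P. (1996). Weak convergence of stochastic integrals and differential equations. In \emph{Lecture Notes in Mathematics} 1627, 1--41. Springer, Berlin.

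\bibitem[Phillips(1987)]{Phillips1987}
Phillips, P.~C.~B. (1987). Time series regression with a unit root. \emph{Econometrica} 55, 277--301.

\bibitem[Steland(2010)]{Steland2010}
Steland, A. (2010). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. arXiv:1010.6202.

\bibitem[Steland(2012)]{Steland2012}
Steland, A. (2012). Sequential cross-validated bandwidth selection under dependence and Anscombe-type extensions to random time horizons. arXiv:1205.6741.

\bibitem[Yoshihara(1990)]{Yoshihara1990}
Yoshihara, K. (1990). Weak convergence to some processes defined by multiple Wiener integrals. \emph{Yokohama Math. J.} 38, 57--75.

\end{thebibliography}

\end{document}
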